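# A critical nudging strength for meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive meta-learning improves a learner by nudging it towards a lower evaluation loss and consolidating the change. The nudging strength $\beta$ is usually treated as a source of error, to be sent to zero so that the update approaches the meta-gradient. We show that this limit can make meta-learning exponentially harder, and we find exactly how strong the nudge must be. We assume smooth, strongly convex losses, with meta-parameters that enter only the learning loss and affect its gradient affinely, as in synaptic consolidation. When both losses share curvature bounds of ratio $\kappa>3+2\sqrt2$, the threshold is
$$\beta_c=\frac{\kappa^2-6\kappa+1}{8\kappa}.$$
Below it, every algorithm that observes tasks only through their nudged solutions, and the derivatives there, needs in the worst case a number of episodes exponential in the number of synapses. This includes exact meta-gradient descent, and it holds even when zero loss is attainable. Above it, a local rule with a single phase comes within a constant factor of the global optimum at a dimension-free rate. We also determine the best global guarantees available to efficient algorithms with unrestricted access to tasks. One rule with two phases attains them, for every family of strongly convex evaluation losses closed under isometries and quadratic padding.

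## 1 Introduction

An animal that has solved many related problems solves the next one faster. Slow synaptic processes could produce this effect by adjusting how faster ones learn. Formally, this is a bilevel optimization problem: parameters minimize a learning loss, and meta-parameters are chosen so that the result performs well on new data.

Zucchet et al. [1] showed how such a problem can be approached with local information. Their contrastive rule learns a task, learns it again with $\beta$ times the evaluation loss added, and compares the two outcomes. As $\beta\to0$ it returns the meta-gradient. In their error bound, the only reason to keep $\beta$ positive is that learning is inexact.

A meta-gradient, however, only leads to a stationary point. The meta-objective can be nonconvex even if both losses are strongly convex. It is therefore unclear whether following its gradient produces a good learner, and whether the meta-gradient is the right quantity for a synapse to approximate.

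Here we answer both questions for strongly convex problems with affine meta-parameters (Assumption 1).

1. There is an explicit critical nudging strength. With weaker nudges, no use of the solutions and of the derivatives at those solutions approximates the optimum within any factor in subexponentially many episodes.
2. With any stronger nudge, a local rule achieves a constant factor. It tolerates inexact learning and does not buffer a first phase.
3. If the second phase may be redesigned, two runs per task attain the best worst-case guarantee that any efficient algorithm can have.

A finite nudge thus carries information about the global optimum that is absent from all derivatives at the learned weights. Our results are theoretical and concern the worst case.

## 2 Background and problem setup

**Problem setup.** We use the notation of [1]. A task $\tau$ has a learning loss $L^{\rm learn}_\tau(\phi,\theta)$ and an evaluation loss $L^{\rm eval}_\tau(\phi)$. The meta-parameters $\theta$ lie in a closed convex set $\Theta$. The nudged solutions and the meta-objective are
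$$\phi^*_{\theta,\beta,\tau}=\arg\min_\phi\big[L^{\rm learn}_\tau(\phi,\theta)+\beta L^{\rm eval}_\tau(\phi)\big],\qquad J(\theta)=\mathbb E_\tau\,L^{\rm eval}_\tau(\phi^*_{\theta,0,\tau}).$$
A hat denotes an approximate solution.

**Assumption 1.** For every task and every $\theta\in\Theta$:

- (i) $L^{\rm learn}_\tau(\cdot,\theta)$ is $\mu$-strongly convex and $L$-smooth, with $\kappa:=L/\mu>1$.
- (ii) Its gradient is affine in the meta-parameters: $\nabla_\phi L^{\rm learn}_\tau(\phi,\theta)=A_\tau(\phi)-B_\tau(\phi)\theta$.
- (iii) $L^{\rm eval}_\tau$ is $\nu$-strongly convex, with $\nu>0$.
- (iv) $L^{\rm eval}_\tau$ is $M$-smooth and has minimum zero.

The zero minimum is a normalization, under which $J$ measures excess loss over the best weights for each task. The analysis in [1] uses the same curvature conditions with $(\nu,M)=(\mu,L)$. Condition (ii) holds for its synaptic model.

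**Review of gradient-based methods.** Implicit differentiation computes $\nabla J$ from derivatives at the learned weights [3]. First-order methods omit its inverse Hessian [12, 13]. The contrastive rule uses equilibrium propagation [2] to replace the computation by a finite difference in $\beta$. Penalty methods for bilevel optimization use the same estimator [4], and optimal stochastic rates with first-order oracles have recently been obtained [5]. These guarantees concern gradient accuracy, descent or stationarity.

**Review of global guarantees.** Xiao and Chen [6] observed that a penalized objective can have a better landscape than $J$. They prove global convergence under Polyak–Łojasiewicz conditions, which they verify for two linear least-squares models. Fully clamping a system to its target can give a convex surrogate, as with matching losses [8], inverse optimization [9], and resistive networks without hidden nodes [7]. Fitting the solutions of a convex program optimally to noisy data is NP-hard [10]. To our knowledge, no previous work locates the transition between infinitesimal nudging and clamping, or shows that it constrains all algorithms.

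## 3 Meta-learning with finite nudges

Both of our rules produce a vector $\Delta_t$ on task $\tau_t$ and set
$$\theta_{t+1}=\Pi_\Theta(\theta_t+\eta\Delta_t),$$
where $\Pi_\Theta$ is the Euclidean projection.

**The nudged rule.** Run the learner on the augmented loss, and set
$$\psi=\frac1\beta\nabla_\phi L^{\rm learn}_\tau(\hat\phi_{\theta,\beta,\tau},\theta),\qquad \Delta=B_\tau(\hat\phi_{\theta,\beta,\tau})^\top\psi. \tag{1}$$
At an exact solution $\psi=-\nabla L^{\rm eval}_\tau$, and $\beta\psi$ is the force that holds the learner away from its own minimum. The rule changes $\theta$ so that less force is needed. This form of update comes from the least-control principle [11], here with the nudge in place of an optimal controller. As $\beta\to0$ it becomes the first-order update [12, 13].

**The anchored rule.** Learn the task to obtain $\phi=\phi^*_{\theta,0,\tau}$. Then learn the evaluation data while the weights are attracted to $\phi$:
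$$p=\arg\min_{\phi'}\Big[L^{\rm eval}_\tau(\phi')+\frac{\|\phi'-\phi\|^2}{2\gamma}\Big],\qquad \psi=\frac{p-\phi}{\gamma},\qquad \Delta=B_\tau(\phi)^\top\psi. \tag{2}$$
Like the rules of [1] and [14], this contrasts two weight vectors. Throughout, we fix
$$\gamma=\frac{(\kappa-1)^2}{4\kappa\nu}.$$

## 4 Models

### 4.1 Synaptic consolidation

In the complex synapse model of [1], each weight is attracted to a consolidated state $\omega_i$ with strength $\lambda_i$:
$$L^{\rm learn}_\tau(\phi,\theta)=l_\tau(\phi)+\frac12\sum_i\lambda_i(\phi_i-\omega_i)^2. \tag{3}$$
For fixed $\lambda$, we have $\theta=\omega$ and $B={\rm diag}(\lambda)$. Both rules read $\Delta\omega_i=\lambda_i\psi_i$.

To learn $\lambda$ too, use the coordinates $\theta=(h,\lambda)$, where $h_i=\lambda_i\omega_i$. Assumption 1(ii) holds again, and
$$\Delta h_i=\psi_i,\qquad \Delta\lambda_i=-\phi_i\psi_i,$$
with $\phi$ the point at which $B$ is evaluated. For (1), a synapse needs its weight and its own learning gradient. For (2), it needs its two weights. All our lower bounds hold already for (3) with every $\lambda_i$ fixed to $\mu$.

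### 4.2 Learning to weight data and losses

Assumption 1(ii) also covers $L^{\rm learn}_\tau=l_{\tau,0}+\sum_k\theta_kl_{\tau,k}$, where the terms may be examples, data sources or regularizers. The update is $\Delta\theta_k=-\langle\nabla l_{\tau,k},\psi\rangle$. The top-down modulation model of [1] is not affine in its meta-parameters and is not covered.

## 5 Theoretical analyses

### 5.1 Meta-learning has a critical nudging strength

We first specify what an algorithm can observe. In a **$\beta$-probe**, it chooses $\theta\in\Theta$, and a task is then drawn. It receives $\phi^*_{\theta,\beta',\tau}$ for every $\beta'\in(-\mu/M,\beta]$, together with the values and all partial derivatives of both losses at these points. Its memory and computation are unlimited.

Implicit differentiation, first-order methods and Newton's method on $J$ use $0$-probes. The contrastive rule and its higher-order variants use $\beta$-probes whenever their nudges lie in the stated interval. Define
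$$\boxed{\ \beta_c=\frac{(L-\mu)^2(M+\nu)}{8(L+\mu)M\nu}-\frac{L+\mu}{2(M+\nu)}\ } \tag{4}$$
For $(\nu,M)=(\mu,L)$, this is the expression in the abstract.

**Theorem 1 (Informal).** *Let Assumption 1 hold.*

*(a) Suppose $\beta>\max(\beta_c,0)$, that $\|B_\tau\|\le\bar B$ at the visited points, and that the nudged solutions have error at most $\delta$. After $T$ independent tasks, a uniformly chosen iterate of rule (1) satisfies, for every $\theta^\circ\in\Theta$,*
$$\mathbb E J(\hat\theta)\le C\Big(J(\theta^\circ)+\delta^2+\frac{\bar B^2\|\theta_1-\theta^\circ\|^2}{T}\Big),$$
*where $C$ depends only on $\mu,L,\nu,M,\beta$.*

*(b) Suppose $0\le\beta<\beta_c$. There are problems with $2d$ synapses, a ball $\Theta$ of constant radius, and $\min J=0<\nu/2\le J(0)$, on which every algorithm needs $e^{\Omega(d)}$ $\beta$-probes in the worst case to reach $J(\hat\theta)\le0.99J(0)$.*

The lower bound also holds with a single task that can be revisited at will, and it extends to backpropagation-through-learning (Remark 1). Its instances are infinitely differentiable with Lipschitz Hessians. Thus, for $\kappa>3+2\sqrt2$, the assumptions under which the contrastive rule estimates the meta-gradient accurately still allow that gradient to be useless.

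When $\beta_c>0$, the best achievable factor is infinite at $\beta_c$ and diverges as $(\beta-\beta_c)^{-2}$ just above it (Corollary 1). For part (a), only the expected evaluation loss of a task needs to be strongly convex. A finite evaluation sample contributes to $\delta$ (Remark 2).

### 5.2 A strong nudge makes the original contrastive rule convex

The rule of [1] cannot succeed below $\beta_c$. For large $\kappa$, it succeeds at a constant multiple of $\beta_c$.

**Proposition 1.** *Consider model (3) with fixed $\lambda$, under Assumption 1, and let $\beta\ge(L-\mu)/\nu$. The update $\lambda(\phi^*_{\omega,\beta,\tau}-\phi^*_{\omega,0,\tau})/\beta$ is the negative gradient of a convex function $J_{\beta,\tau}(\omega)$, and*
$$\mathbb E_\tau J_{\beta,\tau}\le J\le(1+\beta M/\mu)\,\mathbb E_\tau J_{\beta,\tau}.$$

The rule is then stochastic gradient descent on a convex objective whose minimizers are within a factor $1+\beta M/\mu$ of optimal.

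### 5.3 Two phases attain the best efficient guarantee

We now remove the restriction to probes. For a convex loss $e$, write
$$e^\gamma(z)=\min_p\Big[e(p)+\frac{\|p-z\|^2}{2\gamma}\Big]$$
for its Moreau envelope. Let $\mathcal E$ be any family of nonnegative, real-valued, $\nu$-strongly convex losses on Euclidean spaces. Assume it is closed under isometries and under *quadratic padding*, which replaces $e(y)$ by $e(y)+\frac\nu2\|x\|^2$. Smoothness is not required.

**Theorem 2 (Informal).** *Consider problems satisfying Assumption 1(i)–(iii), with evaluation losses in $\mathcal E$, bounded $\Theta$ and bounded updates. Let $\rho\ge1$ and $\xi\ge0$. If*
$$e(z)\le\rho\,e^\gamma(z)+\xi\quad\text{for all }e\in\mathcal E\text{ and all }z, \tag{5}$$
*then rule (2) achieves $\mathbb EJ(\hat\theta)\le\rho\min J+\xi+O(T^{-1/2})$. If (5) fails, then achieving $J(\hat\theta)\le\rho\min J+\xi$, even up to a small constant, takes exponentially many queries to the learning losses. It is NP-hard when they are given explicitly.*

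The same rule is optimal for every such family, with an anchor that depends only on $\kappa$ and $\nu$. Under all of Assumption 1, the best factor is
$$\rho^*=1+\frac M\nu\cdot\frac{(\kappa-1)^2}{4\kappa}. \tag{6}$$
In the special case $M=\nu$, the evaluation loss is an isotropic quadratic, and (2) reduces to a first-order update. The factor is then $1/(1-q^2)$ with $q=(\kappa-1)/(\kappa+1)$, familiar from projected fixed-point equations [15]. Whenever $\beta_c>0$, Theorem 1 shows that first-order updates achieve no finite factor.

The upper bound extends to a learner that takes one gradient step per item of an arbitrary stream and never converges (Corollary 2). It then compares cumulative loss with that of the best fixed meta-parameters. For general contractive systems with nonconvex objectives, the guarantee in [16] bounds gradient norms instead.

## 6 Discussion

The nudging strength has two roles. A small value makes the update an accurate derivative. A large value lets the learner visit weights where the evaluation loss reveals which meta-parameters would have worked. Equation (4) gives the exact point at which this information becomes sufficient.

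This suggests one reason for a consolidation phase to change weights substantially. The tuned values in [1] include $\beta=10$ on CIFAR-10 and $\beta=3$ for the spiking network, although few-shot image classification favored much smaller values. Those networks violate Assumption 1, so our results do not explain these choices.

Our positive results rely on affine meta-parameters and strong convexity, and Theorem 2 shows that their factors must grow with the condition numbers. Better guarantees require more structure, such as a statistical link between learning and evaluation data. Whether deep networks have a comparable threshold remains open.

# Supplementary Materials

## S1 Review of standard inequalities

Set $m=(L+\mu)/2$, $r=(L-\mu)/2$ and $q=r/m$. Then
$$\beta_c=\frac{r^2(M+\nu)}{4mM\nu}-\frac m{M+\nu},\qquad (1+\nu\gamma)q^2=\nu\gamma,\qquad \frac{1+\nu\gamma}{m}=\frac m{\mu L}\le\frac1\mu.$$

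**Curvature.** Let $F$ be $\mu$-strongly convex and $L$-smooth. Put $w=x'-x$ and $v=\nabla F(x')-\nabla F(x)$. By [17, Theorem 2.1.12],
$$\langle v,w\rangle\ge\frac{\|v\|^2+\mu L\|w\|^2}{L+\mu},\quad\text{or equivalently}\quad\|v-mw\|\le r\|w\|. \tag{S1}$$

**Projected updates.** Expanding $\|\theta_t+\eta\Delta_t-\theta^\circ\|^2$ and using nonexpansiveness of $\Pi_\Theta$ gives, as in [18],
$$\sum_{t=1}^T\langle\Delta_t,\theta^\circ-\theta_t\rangle\le\frac{\|\theta_1-\theta^\circ\|^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\Delta_t\|^2\qquad(\theta^\circ\in\Theta). \tag{S2}$$

**Spherical caps.** For a uniform unit vector $u\in\mathbb R^d$, a fixed $x$ and $\epsilon>0$, [19, Lemma 2.2] gives
$$\Pr\big[\langle u,x\rangle>\epsilon\|x\|\big]\le e^{-d\epsilon^2/2}. \tag{S3}$$
Hiding a direction from an algorithm in high dimension is a classical technique [20].

## S2 The critical nudging strength

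### S2.1 Formal statement

**Theorem 1 (Formal).**

*(a) Let $\tau_1,\dots,\tau_T$ be any tasks satisfying Assumption 1, and let $\beta>\max(\beta_c,0)$. Run rule (1) with $\eta=(\beta-\beta_c)/\bar B^2$. Suppose the approximate nudged solution $\hat\phi_t$ has error at most $\delta_t$, and $\|B_{\tau_t}(\hat\phi_t)\|\le\bar B$. For $\theta^\circ\in\Theta$, define*
$$S=\sum_tL^{\rm eval}_{\tau_t}(\phi^*_{\theta_t,0,\tau_t}),\qquad S^\circ=\sum_tL^{\rm eval}_{\tau_t}(\phi^*_{\theta^\circ,0,\tau_t}),\qquad Q=\sum_t\delta_t^2.$$
*With $c_1=(L+\beta M)/(\beta\nu)$, $c_2=\beta/\mu+1/\nu$ and $D=\|\theta_1-\theta^\circ\|$,*
$$\sqrt{\frac{2S}M}\le\frac{c_2}{\beta-\beta_c}\Big(2L\sqrt{\frac{2S^\circ}\nu}+2Lc_1\sqrt Q+\bar BD\Big)+c_1\sqrt Q.$$

*(b) Let $0\le\beta_1<\beta_c$ and $\beta\ge\beta_1$. There is $c>0$, depending only on $\mu,L,\nu,M,\beta_1$, with the following property. For every $d$ and every randomized algorithm making $T$ $\beta$-probes, there is a problem of the form (3), with $2d$ synapses and $\Theta=\{\|\omega\|\le\kappa\}$, such that:*

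- *the losses are infinitely differentiable, have Lipschitz Hessians and satisfy Assumption 1;*
- *$J(0)\ge\nu/2$ and $\min_\Theta J\le M^3(\beta-\beta_1)^2/(2\mu^2)$;*
- *with probability at least $1-4(T+1)e^{-cd}$, the output $\hat\omega\in\Theta$ satisfies $J(\hat\omega)\ge(1-2e^{-cd})J(0)$.*

*The same holds with a single task if $\Theta$ is intersected with a $d$-dimensional coordinate subspace.*

The informal part (a) follows by squaring and taking expectations, since $\theta_t$ is independent of $\tau_t$. The informal part (b) is the case $\beta_1=\beta$.

### S2.2 Proof of Theorem 1

We use two lemmas, proved in Section S2.3. The first measures the progress made on one task.

**Lemma 1.** *Fix a task, let $y$ minimize $L^{\rm eval}$, and compute (1) at a point $\hat\phi$ within $\delta$ of $\phi^*_{\theta,\beta}$. There is a point $\hat y$ with $\|\hat y-y\|\le c_1\delta$ and $\|\phi^*_{\theta,0}-\hat y\|\le c_2\|\psi\|$ such that, for every $\theta^\circ\in\Theta$,*
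$$\langle\Delta,\theta^\circ-\theta\rangle\ge(\beta-\beta_c)\|\psi\|^2-L\|\psi\|\,\|\phi^*_{\theta^\circ,0}-\hat y\|.$$

The second changes a gradient at one point while leaving a half-space untouched.

**Lemma 2.** *Let $\Lambda>0$ and $\|v\|^2<\Lambda\langle v,w\rangle$. There are $\epsilon>0$ and a smooth function $h$, vanishing on $(-\infty,\epsilon]$, such that $R(x)=h(\langle v,x\rangle)$ satisfies*
$$0\preceq\nabla^2R\preceq\Lambda I,\qquad\nabla R(w)=v.$$
*The Hessian of $R$ is Lipschitz. Both $h$ and $\epsilon$ depend only on $\Lambda$, $\|v\|$ and $\langle v,w\rangle$.*

**Proof of (a).** Write $g=\beta-\beta_c$, and set
$$\Psi^2=\sum_t\|\psi_t\|^2,\qquad Z^2=\sum_t\|\phi^*_{\theta^\circ,0,\tau_t}-\hat y_t\|^2.$$
Lemma 1, Cauchy–Schwarz and (S2) give
$$g\Psi^2-L\Psi Z\le\frac{\bar B^2D^2}{2g}+\frac g2\Psi^2.$$
Hence $(g\Psi)^2-2LZ(g\Psi)\le\bar B^2D^2$, and so $g\Psi\le2LZ+\bar BD$. Strong convexity and smoothness of the evaluation losses, with the triangle inequality, give
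$$Z\le\sqrt{2S^\circ/\nu}+c_1\sqrt Q,\qquad \sqrt{2S/M}\le c_2\Psi+c_1\sqrt Q.$$
Combining the three bounds proves (a). ∎

**Proof of (b).** We modify two quadratic losses just beyond the region that the nudge can reach.

*Constants.* Since $\beta_c>0$, we have $M>\nu$. Let $s=2mM\nu/(r(M+\nu))$. Substitution gives
$$m\,\frac{s^2+M\nu}{(M+\nu)s}=r-\beta_cs.$$
As $\beta_1<\beta_c$, we can choose $\sigma$ such that
$$(M+\nu)s\sigma>s^2+M\nu,\qquad \beta_1s+m\sigma<r. \tag{S4}$$
These inequalities imply $0<\sigma<1$. The first then implies $(s-\nu)(M-s)>0$, so $\nu<s<M$.

*Tasks.* Work in $\mathbb R^d\times\mathbb R^d$. A problem is indexed by a unit vector $u$ in the first factor. Its tasks are indexed by a uniform unit vector $f$ in the second factor. Define
$$w=\sqrt{1-\sigma^2}\,u+\sigma f,\qquad b=\frac{\beta s}Lf,$$
$$v_1=rw+(\beta_1s+m\sigma)f,\qquad v_2=sf-\nu w.$$
Then $\|w\|=1$, and both $\langle v_i,f\rangle$ are positive. By (S4),
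$$2r\langle v_1,w\rangle-\|v_1\|^2=r^2-(\beta_1s+m\sigma)^2>0,$$
$$(M-\nu)\langle v_2,w\rangle-\|v_2\|^2=(M+\nu)s\sigma-s^2-M\nu>0.$$
Lemma 2 supplies $R_1$ with $\Lambda=2r=L-\mu$, and $R_2$ with $\Lambda=M-\nu$. Let $\epsilon$ be the smaller of their two margins. Set
$$L^{\rm learn}(\phi,\omega)=\frac{L-\mu}2\|\phi\|^2-R_1(\phi-b)+\frac\mu2\|\phi-\omega\|^2,$$
$$L^{\rm eval}(\phi)=\frac\nu2\|\phi-b\|^2-s\langle f,\phi-b\rangle+R_2(\phi-b)+C_0.$$
The constant $C_0$ makes the minimum zero. By rotational invariance, it does not depend on $u$ or $f$. The Hessians have spectra in $[\mu,L]$ and $[\nu,M]$, so Assumption 1 holds.

*A good meta-parameter exists.* We have $\nabla L^{\rm eval}(b+w)=\nu w-sf+v_2=0$, so $b+w$ minimizes the evaluation loss. Let
$$\omega^\circ=\frac m\mu\sqrt{1-\sigma^2}\,u.$$
It belongs to $\Theta$ and is common to all tasks. Since $L=m+r$,
$$\nabla_\phi L^{\rm learn}(b+w,\omega^\circ)=L(b+w)-v_1-\mu\omega^\circ=(\beta-\beta_1)sf.$$
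The learned weights are therefore within $(\beta-\beta_1)s/\mu$ of $b+w$. Smoothness and $s<M$ give the bound on $\min J$.

*Typical probes do not depend on $u$.* Call the losses obtained by deleting $R_1$ and $R_2$ the reference losses. They do not depend on $u$. Their solution at nudge $\beta'$ satisfies
$$\phi-b=\frac{\mu\omega-(\beta-\beta')sf}{L+\beta'\nu}.$$
For $\beta'\in(-\mu/M,\beta]$, the denominator exceeds $L-\mu$. As $\langle v_i,f\rangle>0$,
$$\langle v_i,\phi-b\rangle\le\frac{|\langle v_i,\omega\rangle|}{\kappa-1}.$$
Choose $\epsilon'>0$ with $2\epsilon'\|v_i\|\max\{1,(\kappa-1)^{-1}\}<\epsilon$ for $i=1,2$. Call a probe *typical* if $|\langle u,\omega\rangle|\le\epsilon'$ and $|\langle f,\omega\rangle|\le\epsilon'$.

Each $v_i$ lies in the span of $u$ and $f$. In a typical probe, both $R_i$ thus vanish in a neighborhood of every reference solution. That solution is then a critical point of the true augmented loss, which is strongly convex because $\beta'>-\mu/M$. The true and reference responses coincide, including all derivatives.

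*All probes are typical with high probability.* Draw $u$ uniformly and run the algorithm on the reference losses. Its choices are independent of $u$, and each $f_t$ is independent of $\omega_t$. Put $c=\epsilon'^2/(2\kappa^2)$. By (S3) and a union bound, with probability at least $1-4(T+1)e^{-cd}$, all probes are typical and $|\langle u,\hat\omega\rangle|\le\epsilon'$. On this event, induction shows that the run on the true losses is identical. By averaging, the probability bound holds for some fixed $u$.

*The output does not improve on zero.* At $\omega=0$ the learned weights are zero, so
$$J(0)=L^{\rm eval}(0)\ge\tfrac\nu2\|b+w\|^2\ge\tfrac\nu2.$$
Fix an output with $|\langle u,\hat\omega\rangle|\le\epsilon'$. On a task with $|\langle f,\hat\omega\rangle|\le\epsilon'$, the learned weights are $\hat\omega/\kappa$, and their loss is
$$J(0)+\frac{\nu\|\hat\omega\|^2}{2\kappa^2}-\frac{s(1+\beta\nu/L)}\kappa\langle f,\hat\omega\rangle.$$
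These tasks have probability at least $1-2e^{-cd}$. They form a set symmetric under $f\mapsto-f$, so the last term averages to zero. The remaining tasks have nonnegative loss, which proves the claim.

For the single-task statement, fix $f$ and restrict $\omega$ to the first factor. Then $\langle f,\omega\rangle=0$ always, and the argument is unchanged. ∎

**Remark 1 (Learning trajectories).** Consider gradient descent from $\omega$ on the augmented loss, with $0\le\beta'\le\beta$ and step size at most $1/(L+\beta'M)$. On the reference losses, it moves along the segment from $\omega$ to the solution. In a typical probe, both endpoints lie in the convex set where $\langle v_i,\phi-b\rangle<\epsilon$ for $i=1,2$. Part (b) therefore remains true if probes also reveal these iterates and all derivatives there.

**Remark 2 (Finite evaluation sets).** Suppose $L^{\rm eval}$ is an expected loss, and the nudged run replaces it by the mean $\hat e$ of $n$ independent, convex, differentiable sample losses. Strong convexity of the learning loss bounds the resulting error by
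$$\delta=\frac\beta\mu\big\|\nabla\hat e(\phi^*_{\theta,\beta})-\nabla L^{\rm eval}(\phi^*_{\theta,\beta})\big\|.$$
If sample gradients at this point are unbiased with total variance at most $V$, then $\mathbb E\delta^2\le\beta^2V/(\mu^2n)$. Part (a) applies even if $\hat e$ is not strongly convex.

### S2.3 Proof of technical lemmas

**Proof of Lemma 1.** The gradient of $L^{\rm eval}$ is a bijection. Define $\hat y$ by
$$\nabla L^{\rm eval}(\hat y)=\nabla L^{\rm eval}(\hat\phi)+\psi.$$
The right side is $1/\beta$ times the gradient of the augmented loss at $\hat\phi$. Its norm is at most $(L+\beta M)\delta/\beta$, so $\|\hat y-y\|\le c_1\delta$.

Put $w=\hat y-\hat\phi$. Strong convexity gives $\|w\|\le\|\psi\|/\nu$ and $\|\hat\phi-\phi^*_{\theta,0}\|\le\beta\|\psi\|/\mu$. This proves the second distance bound.

Let $F=L^{\rm learn}(\cdot,\theta^\circ)$. By Assumption 1(ii),
$$B(\hat\phi)(\theta^\circ-\theta)=\beta\psi+\big[\nabla F(\hat y)-\nabla F(\hat\phi)\big]-\nabla F(\hat y). \tag{S5}$$
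Apply (S1) first to $F$, and then to $L^{\rm eval}$ with constants $\nu,M$:
$$\begin{aligned}
\langle\psi,\nabla F(\hat y)-\nabla F(\hat\phi)\rangle
&\ge m\langle\psi,w\rangle-r\|\psi\|\|w\|\\
&\ge\frac m{M+\nu}\big(\|\psi\|^2+M\nu\|w\|^2\big)-r\|\psi\|\|w\|\\
&\ge-\beta_c\|\psi\|^2.
\end{aligned}$$
The last step minimizes over $\|w\|$. Take the inner product of (S5) with $\psi$, and use $\|\nabla F(\hat y)\|\le L\|\hat y-\phi^*_{\theta^\circ,0}\|$. ∎

**Proof of Lemma 2.** Let $a=\langle v,w\rangle$. Since $a\Lambda/\|v\|^2>1$, for small $\epsilon$ there is a smooth function supported in $[\epsilon,a]$, with values in $[0,\Lambda/\|v\|^2]$ and integral one. Take it as $h''$ and integrate twice from $-\infty$. Then $\nabla R(w)=h'(a)v=v$, and $\nabla^2R=h''vv^\top$ has the required properties. ∎

### S2.4 A corollary of Theorem 1

Fix $\mu,L,\nu,M,\beta$. Call a factor $\rho$ *achievable* if some algorithm ensures $\mathbb EJ(\hat\theta)\le\rho\min J+\epsilon$ for every $\epsilon>0$, with a number of $\beta$-probes polynomial in the dimension, $\bar B$, ${\rm diam}\,\Theta$ and $1/\epsilon$.

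**Corollary 1.** *Under Assumption 1 with $\beta_c>0$, a finite factor is achievable if and only if $\beta>\beta_c$. The infimum of the achievable factors is $\Theta((\beta-\beta_c)^{-2})$ as $\beta\downarrow\beta_c$.*

*Proof.* Part (a) gives the upper bound. For $\beta<\beta_c$, use part (b) with $\beta_1=\beta$. For $\beta\ge\beta_c$, let $d\to\infty$ and then $\epsilon\to0$ in part (b). This gives $\rho\ge\nu\mu^2/(M^3(\beta-\beta_1)^2)$. Now let $\beta_1\uparrow\beta_c$. ∎

## S3 The best efficient guarantee

### S3.1 Formal statement

In the lower bound, the algorithm knows the evaluation losses. A *query* selects a task of model (3). It returns either the value and gradient of $l_\tau$ at a chosen point, or the minimizer of $l_\tau+H$ for a chosen strongly convex function $H$. Queries thus include learning runs with any nonnegative nudge and any anchor.

**Theorem 2 (Formal).**

*(a) Run rule (2) on any tasks satisfying Assumption 1(i)–(iii), with $\eta=D/(\bar BG\sqrt T)$. Suppose $\|B\|\le\bar B$ and $\|\psi\|\le G$ at the visited points. Write $e_t=L^{\rm eval}_{\tau_t}$. For every $\theta^\circ\in\Theta$ within distance $D$ of $\theta_1$,*
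$$\frac1T\sum_te_t^\gamma(\phi^*_{\theta_t,0,\tau_t})\le\frac1T\sum_te_t(\phi^*_{\theta^\circ,0,\tau_t})+\frac{\bar BGD}{\mu\sqrt T}. \tag{S6}$$
*If (5) holds and every $e_t\in\mathcal E$, the average evaluation loss is at most $\xi$ plus $\rho$ times the right side.*

*(b) Suppose (5) fails. There are $\epsilon>0$ and problems of the form (3), with evaluation losses in $\mathcal E$, $d+O(1)$ synapses, $O(1)$ tasks and $\bar B,G,D=O(1)$, for which the following holds. Every algorithm making $T$ queries has an instance on which it achieves*
$$J(\hat\omega)\le\rho\min J+\xi+\epsilon \tag{S7}$$
*with probability at most $(T+1)e^{-d\epsilon^2/2}$. Achieving (S7) is NP-hard when each $l_\tau$ is a fixed multiple of the squared distance to an explicitly given polyhedral cone.*

In the last statement, the loss witnessing the failure of (5) and the constants derived from it are fixed. They are not part of the input.

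### S3.2 Proof of Theorem 2

The upper bound rests on one inequality.

**Lemma 3.** *Let $e$ be $\nu$-strongly convex, and compute $\psi$ from $e$ and $\phi$ as in (2). If $\|\phi^\circ-\phi-v\|\le q\ell$, then*
$$e^\gamma(\phi)-e(\phi^\circ)\le(1+\nu\gamma)\langle\psi,v\rangle+\frac\nu2\big(\ell^2-\|\phi^\circ-\phi\|^2\big).$$

For the lower bound, we encode the search for a long vector in a convex set, whose hardness is classical [21, 22]. Fix $e\in\mathcal E$ on $\mathbb R^k$, a point $z$ and a subgradient $g_0\in\partial e(z)$. Let $p$ attain the minimum defining $e^\gamma(z)$, and write $p-z=\|p-z\|f$ with $f$ a unit vector.

Let $C$ be a nonempty compact convex subset of the unit ball of $\mathbb R^d$, and let $N=\lceil\epsilon^{-2}\rceil$. Write vectors in $\mathbb R^d\times(\mathbb R^k)^N$ as $(x,y_1,\dots,y_N)$, and let $f_j$ be $f$ placed in block $j$. There are $N$ equally likely tasks, defined by
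$$K_j=\{\alpha(c+\sqrt\kappa f_j):\alpha\ge0,\ c\in C\},$$
$$l_j(\phi)=\frac{L-\mu}2{\rm dist}(\phi,K_j)^2,\qquad L^{\rm eval}_j(\phi)=e(z+y_j)+\frac\nu2\big(\|\phi\|^2-\|y_j\|^2\big).$$
Each $K_j$ is a closed convex cone. With $\lambda_i=\mu$, Assumption 1(i)–(iii) holds, and $L^{\rm eval}_j\in\mathcal E$.

**Lemma 4.** *If $C$ contains a unit vector, then $J(\omega^\circ)=e^\gamma(z)$ for some $\omega^\circ$ whose norm does not depend on $C$, $d$ or $N$. If $\omega=(x,y_1,\dots,y_N)$ satisfies $\max_{c\in C}\langle c,x\rangle\le\epsilon\|x\|$, then*
$$J(\omega)\ge e(z)-2\epsilon^2\kappa^2\|g_0\|^2/\nu.$$

**Proof of (a).** On one task, write $\phi=\phi^*_{\theta,0}$, $\phi^\circ=\phi^*_{\theta^\circ,0}$ and $F=L^{\rm learn}(\cdot,\theta^\circ)$. The two stationarity conditions give
$$B(\phi)(\theta^\circ-\theta)=\nabla F(\phi^\circ)-\nabla F(\phi).$$
By (S1), Lemma 3 applies with $v=B(\phi)(\theta^\circ-\theta)/m$ and $\ell=\|\phi^\circ-\phi\|$. Thus
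$$e^\gamma(\phi)-e(\phi^\circ)\le\frac{1+\nu\gamma}m\langle\Delta,\theta^\circ-\theta\rangle.$$
Sum over tasks and apply (S2). ∎

**Proof of (b).** Choose $e$ and $z$ violating (5). Choose a rational $\epsilon\in(0,1)$ small enough that
$$e(z)-2\epsilon^2\kappa^2\|g_0\|^2/\nu>\rho e^\gamma(z)+\xi+\epsilon.$$
Let $\Theta$ be the centered ball of radius $\|\omega^\circ\|+1$. We have $\bar B=\mu$, and learned weights have norm at most $\|\omega\|$ by (S9) below. The vector $\psi=-\nabla(L_j^{\rm eval})^\gamma$ is $1/\gamma$-Lipschitz and has norm $\|p-z\|/\gamma$ at the origin. Hence $\bar B$, $G$ and $D$ are bounded independently of $d$.

By Lemma 4, if $C$ contains a unit vector, the first block $\hat x$ of any output satisfying (S7) obeys
$$\max_{c\in C}\langle c,\hat x\rangle>\epsilon\|\hat x\|. \tag{S8}$$

*Queries.* Let $C^0$ be the centered ball of radius $\epsilon$, and let $C^u={\rm conv}(C^0\cup\{u\})$ for a uniform unit vector $u$. Denote the corresponding cones by $K_j^0\subseteq K_j^u$. Run the algorithm on $C^0$, so that the run is independent of $u$.

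Each query involves one task $j$ and one point $\phi$, either chosen or returned. Let $v=\phi-\Pi_{K^0_j}\phi$, with first block $v_x$. Since $v$ lies in the polar cone of $K_j^0$,
$$\epsilon\|v_x\|+\sqrt\kappa\langle v,f_j\rangle\le0.$$
If $\langle u,v_x\rangle\le\epsilon\|v_x\|$, then $v$ also lies in the polar cone of $K^u_j$. It is orthogonal to $\Pi_{K^0_j}\phi\in K_j^u$, so the two projections of $\phi$ coincide. The value and gradient of $l_j$ at $\phi$ are then unchanged, and so is the optimality condition for $l_j+H$.

By (S3), except with probability $(T+1)e^{-d\epsilon^2/2}$, all answers on $C^u$ agree with those on $C^0$ and $\langle u,\hat x\rangle\le\epsilon\|\hat x\|$. Then (S8) fails. Averaging yields a fixed hard $u$.

*NP-hardness.* A projection game consists of a bipartite graph, finite label sets, and for each edge $(i,i')$ a map $\pi_{ii'}$ from labels of $i$ to labels of $i'$. A labeling satisfies the edge if this map sends the first label to the second. For every fixed $\epsilon>0$, it is NP-hard to distinguish fully satisfiable games from games in which at most an $\epsilon^2$ fraction of the edges can be satisfied [23, 24].

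Repeat all edges equally often, so that their number is a square $n^2$. Consider the polytope of label distributions $(x_i)$ in which $x_{i'}$ is the image of $x_i$ under $\pi_{ii'}$ for every edge. If it is empty, the game is not satisfiable. Otherwise, let $C$ be its image under the linear map that lists $x_i/n$ once for each edge $(i,i')$.

The set $C$ lies in the unit ball, and a satisfying labeling gives a unit vector in $C$. Conversely, drawing labels independently from any feasible $(x_i)$ satisfies an edge with probability
$$\sum_ax_i(a)\,x_{i'}(\pi_{ii'}(a))\ge\|x_i\|^2.$$
Averaging over edges shows that, in the second case, $C$ lies in the ball of radius $\epsilon$.

An algorithm achieving (S7) therefore produces (S8) in the first case and cannot produce it in the second. Linear programming checks (S8) in polynomial time. ∎

### S3.3 Proof of technical lemmas

**Proof of Lemma 3.** The point $p=\phi+\gamma\psi$ satisfies $-\psi\in\partial e(p)$, and $e^\gamma(\phi)=e(p)+\frac\gamma2\|\psi\|^2$. With $w=\phi^\circ-\phi$, strong convexity gives
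$$\begin{aligned}
e(\phi^\circ)&\ge e(p)-\langle\psi,w-\gamma\psi\rangle+\frac\nu2\|w-\gamma\psi\|^2\\
&=e^\gamma(\phi)+(1+\nu\gamma)\Big(\frac\gamma2\|\psi\|^2-\langle\psi,w\rangle\Big)+\frac\nu2\|w\|^2.
\end{aligned}$$
The parenthesis is at least
$$-\langle\psi,v\rangle+\frac\gamma2\|\psi\|^2-q\ell\|\psi\|\ge-\langle\psi,v\rangle-\frac{q^2\ell^2}{2\gamma}.$$
Finally, use $(1+\nu\gamma)q^2=\nu\gamma$. ∎

**Proof of Lemma 4.** Write $P_j=\Pi_{K_j}$. The learned weights are
$$\phi_j(\omega)=\frac\omega\kappa+\Big(1-\frac1\kappa\Big)P_j\omega. \tag{S9}$$
Indeed, this point lies on the segment from $\omega$ to $P_j\omega$, so its projection is $P_j\omega$. It therefore satisfies the stationarity condition $(L-\mu)(\phi-P_j\phi)+\mu(\phi-\omega)=0$.

Suppose $u\in C$ is a unit vector. Then $P_ju=(u+\sqrt\kappa f_j)/(1+\kappa)$. To check this, note that the residual has inner product $\kappa(\langle u,c\rangle-1)/(1+\kappa)\le0$ with every generator $c+\sqrt\kappa f_j$, with equality at $c=u$. Consequently, for $\alpha\ge0$,
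$$\phi_j(\alpha u)=\frac{2\alpha}{1+\kappa}\big(u+\sqrt{\nu\gamma}\,f_j\big).$$
Choose $\alpha$ so that the coefficient of $f_j$ is $\|p-z\|$. Every task then has evaluation loss $e(p)+\|p-z\|^2/(2\gamma)=e^\gamma(z)$.

For the second claim, write $P_j\omega=\alpha(c+\sqrt\kappa f_j)$. Then $\alpha\sqrt\kappa\le\|P_j\omega\|$, and
$$\|P_j\omega\|^2=\langle\omega,P_j\omega\rangle\le\alpha\big(\epsilon\|x\|+\sqrt\kappa\|y_j\|\big).$$
Hence $\|P_j\omega\|\le\epsilon\|x\|+\|y_j\|$. By (S9), the same bound holds for the norm of block $j$ of $\phi_j(\omega)$. Its average over $j$ is at most $2\epsilon\|\omega\|$, because $N\ge\epsilon^{-2}$.

Also $\|\phi_j(\omega)\|\ge\|\omega\|/\kappa$, since $\langle\omega,P_j\omega\rangle\ge0$. Strong convexity of $e$ at $z$ now gives
$$J(\omega)\ge e(z)-2\epsilon\|g_0\|\|\omega\|+\frac{\nu\|\omega\|^2}{2\kappa^2}.$$
Minimizing over $\|\omega\|$ finishes the proof. ∎

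### S3.4 Smooth evaluation losses and the original rule

**Proof of (6).** Let $e\ge0$ be convex and $M$-smooth, and let $a>0$. Let $p$ attain the minimum defining $e^a(z)$, and put $g=\nabla e(p)=(z-p)/a$. Smoothness and $\|g\|^2\le2Me(p)$ give
$$e(z)\le e(p)+a\|g\|^2+\frac{Ma^2}2\|g\|^2\le(1+aM)\,e^a(z). \tag{S10}$$
Equality holds for $e(z)=Mz^2/2$. Thus (5), with $\xi=0$, holds for the losses in Assumption 1 exactly when $\rho\ge1+\gamma M=\rho^*$. ∎

**Proof of Proposition 1.** Fix a task and write $e=L^{\rm eval}$. Up to a term independent of $\phi$, the learning loss is $F(\phi)-\langle\lambda\omega,\phi\rangle$, where $F$ is $\mu$-strongly convex and $L$-smooth. Define
$$J_{\beta,\tau}(\omega)=\frac{\min_\phi(L^{\rm learn}+\beta e)-\min_\phi L^{\rm learn}}\beta=\frac{F^*(\lambda\omega)-(F+\beta e)^*(\lambda\omega)}\beta,$$
where a star on a function denotes its convex conjugate. Differentiating gives the negative of the stated update.

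The function $F^*$ is $1/L$-strongly convex, and $(F+\beta e)^*$ is $1/(\mu+\beta\nu)$-smooth. Their difference is convex because $\mu+\beta\nu\ge L$.

Let $\phi=\phi^*_{\omega,0,\tau}$. Evaluating the first minimum at $\phi$ gives $J_{\beta,\tau}\le e(\phi)$. Strong convexity of the learning loss gives $J_{\beta,\tau}\ge e^{\beta/\mu}(\phi)$. Apply (S10) and average over tasks. ∎

### S3.5 A corollary for learning without equilibrium

**Corollary 2.** *On any stream satisfying Assumption 1(i)–(iii), let*
$$\phi_t=\phi_{t-1}-\frac1m\nabla_\phi L^{\rm learn}_{\tau_t}(\phi_{t-1},\theta_t).$$
*Compute $\psi_t$ from $\phi_t$ as in (2), and use $\Delta_t=B_{\tau_t}(\phi_{t-1})^\top\psi_t$. Let $\phi_t^\circ$ be the trajectory from the same initial weights with $\theta^\circ$ held fixed. Under the bounds and step size of Theorem 2(a), inequality (S6) holds with $\phi_t$ and $\phi^\circ_t$ in place of the two equilibria.*

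*Proof.* Put $w_t=\phi^\circ_t-\phi_t$, $v_t=B_{\tau_t}(\phi_{t-1})(\theta^\circ-\theta_t)/m$ and $F_t=L^{\rm learn}_{\tau_t}(\cdot,\theta^\circ)$. Then
$$w_t-v_t=w_{t-1}-\frac1m\big[\nabla F_t(\phi^\circ_{t-1})-\nabla F_t(\phi_{t-1})\big].$$
By (S1), $\|w_t-v_t\|\le q\|w_{t-1}\|$. Apply Lemma 3 with $\ell=\|w_{t-1}\|$. The squared distances telescope to $-\frac\nu2\|w_T\|^2\le0$, and (S2) bounds the remaining sum. ∎
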